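# Worst-Case and Average-Case Bounds for Locating a Kuhn–Tucker Point in General Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashim's extension of the Dantzig–Wolfe method reaches a Kuhn–Tucker (KT) point of a bounded, non-degenerate quadratic program in finitely many steps. We drop both assumptions and bound the work. For rational data with $n$ variables, $m$ inequalities and any symmetric Hessian, our algorithm returns an exact KT point or correctly reports infeasibility or unboundedness.

Its first part is randomized. On every input, its expected time is at most a polynomial factor times the square root of the largest possible number of candidate faces. Up to polynomial factors, this is at most $2^{m/2}$ in general, $1.273^m$ for concave objectives, and $m^{n/4}$ for fixed $n$.

Its second part is a complementary pivoting method, started from the solution of one convex program. Averaged over all reversals of the inequalities that leave a feasible set with interior, it makes at most $2n(k+1)$ pivots, where $k$ is the number of negative eigenvalues. If the constraint hyperplanes are in general position and $m\ge4n$, the average over the bounded feasible sets is at most $4n$, and on all but a fraction $2n/m$ of these the output is a global minimizer.

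## 1. Introduction

We study the problem

$$\text{minimize } f(x)=\tfrac12x^TGx+g^Tx\quad\text{subject to}\quad A^Tx\ge b. \tag{1.1}$$

The symmetric $n\times n$ matrix $G$ has $p$ positive and $k$ negative eigenvalues, and $A$ has nonzero columns $a_1,\dots,a_m$. The data are rational, of encoding length $L$, and $P$ is the feasible set. To *resolve* (1.1) means to return a KT point, or to report correctly that $P$ is empty or that $f$ is unbounded below on $P$.

Convex problems can be solved in polynomial time (Kozlov, Tarasov and Khachiyan [16]). For indefinite $G$, finite methods were given by Keller [14], Gill and Murray [9] and Hashim [12]. Hashim lets an entering multiplier move in either direction, shows that $f$ never increases, and concludes that a KT point is reached under boundedness and non-degeneracy.

Later work describes the obstacles to a fast method. Finding a KT point is CLS-complete (Fearnley, Goldberg, Hollender and Savani [8]). This holds already for $k=2$, while $k=1$ is polynomial (Kontogiannis, Pagourtzis and Panageas [15]). Finding a local minimizer is NP-hard (Ahmadi and Zhang [3]). Bach, Disser, Huiberts and Mosis [5] give concave problems with $m=2n$ on which the active-set method needs $2^{m/2}-1$ iterations under every pivot rule. Ye [22] computes approximate KT points in time polynomial in the inverse accuracy.

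For exact KT points of general problems, the best worst-case bound that we know in the literature is the number of candidate faces. Theorem 3.2 replaces the largest possible value of this number by its square root. For concave problems the result lies exponentially below the lower bound of [5] for active-set methods. Combining sampling with descent is an idea of Aldous [4]. To use it here, one must draw the faces of an arbitrary polyhedron with sufficient probability and without listing them. We do so by adapting the proofs of McMullen's upper bound theorem [17] given by Seidel [18] and Clarkson [6].

There is also a classical average-case theory, in which the directions of the inequalities are random. Adler [1] and Haimovich [11] obtained linear bounds for parametric linear programs in general position. Todd [20] and Adler and Megiddo [2] obtained quadratic bounds for lexicographic forms of Lemke's method, again under non-degeneracy. On an indefinite problem, however, Lemke's method may stop on a ray that decides nothing. Theorems 3.3 and 3.4 carry the double counting of Adler and Haimovich over to indefinite objectives and to degenerate and unbounded feasible sets, using a path that always resolves the problem. The path is built in the manner of Eaves and Scarf [7] and Van der Heyden [21]. Our count of KT points is an indefinite analogue of the nearest-point identity of Lofano, Paolini and Kabluchko (see [13]).

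Section 2 collects the tools. Section 3 describes the method and proves the bounds, and Section 4 lists the steps.

## 2. Preliminaries

Linear programming detects whether $P$ is empty and finds its affine hull. Restricting (1.1) to that hull preserves the KT points and increases none of $n,m,p,k$. We therefore assume that $P$ has interior points and that $m\ge1$. Put $d=\operatorname{rank}A$ and $K=\ker A^T$.

Faces are nonempty, and $P$ is one of them. For a face $F$, let $T_F$ be the linear space parallel to $F$, and let $N_F$ be the cone generated by the $a_i$ that are tight on $F$. The cone $N_F$ spans $T_F^\perp$, and its facets are the cones $N_{F'}$ for which $F$ is a facet of $F'$. A point $x$ is a KT point exactly when, for some face $F$,

$$x\in F,\qquad Gx+g\in N_F. \tag{2.1}$$

The hyperplanes $a_i^Tx=b_i$ cut $\mathbb R^n$ into closed *cells*. These are the feasible sets with interior that arise from (1.1) by reversing some inequalities. A *flat* is a nonempty intersection of some of the hyperplanes, $\mathbb R^n$ included. Order the flats by reverse inclusion, and let $\mu(X)$ be the absolute value of the Möbius function from $\mathbb R^n$ to $X$. We use three known facts.

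First, by Zaslavsky [23], the number of cells is

$$\nu=\sum_X\mu(X). \tag{2.2}$$

Second, suppose that some hyperplanes have exactly the origin in common, and that $z$ is orthogonal to none of their nonzero flats. Then $z$ lies in the dual cones of exactly $\mu(\{0\})$ of their cells (Greene and Zaslavsky [10]; see also [13, Proposition 2.1]). Apply this in the quotient by a flat $X$ to the hyperplanes containing $X$. Since membership in the interior of a cone survives a small change of $z$, we get, for every $z$ and every face $F$ with affine hull $X$,

$$\#\{\text{cells that have }F\text{ as a face and }z\in\operatorname{relint}N_F\}\le\mu(X). \tag{2.3}$$

Third, write $Y\succ X$ when $Y\supset X$ are flats and $\dim Y=\dim X+1$. If $H$ is one of the hyperplanes containing $X$, Weisner's theorem [19, Sections 3.9–3.10] says that $\mu(X)$ is the sum of $\mu(Y)$ over the $Y\succ X$ not contained in $H$. Choose at most $n$ hyperplanes whose intersection is $X$. Each $Y\succ X$ lies outside at least one of them, so

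$$\sum_{Y\succ X}\mu(Y)\le n\,\mu(X). \tag{2.4}$$

We close this section with the descent step. Methods of Dantzig–Wolfe type lower $f$ from one complementary tableau to the next. The following standard form of that step tolerates degeneracy.

Call $x\in\operatorname{relint}F$ *settled* if it minimizes $f$ on the affine hull of $F$ and every $u\in T_F$ with $u^TGu=0$ belongs to $K$. We then call $F$ a settled face, with *value* $f(x)$. All minimizers of $f$ on its affine hull differ from $x$ by vectors of $K$, so they lie in $F$. Moreover, $G$ is positive definite on a complement of $K$ in $T_F$, and hence

$$\dim F-\dim K\le p. \tag{2.5}$$

**Lemma 2.1.** *From a rational $x\in P$ one can, in polynomial time, either detect that $f$ is unbounded below or find a settled point $x'$ with $f(x')\le f(x)$. The inequality can be made strict if $x$ is not a KT point. The encoding length of $x'$ is polynomial in $L$.*

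**Proof.** If $x$ is not a KT point, linear programming gives $y\in P$ with $\nabla f(x)^T(y-x)<0$. First replace $x$ by a minimizer of $f$ on $[x,y]$.

Now let $x\in\operatorname{relint}F$. If $f$ is unbounded below on the affine hull of $F$, some $u\in T_F$ makes $f(x+tu)$ decrease to $-\infty$ on $t\ge0$. Follow $u$ until a constraint blocks the move, and report unboundedness if none does.

Otherwise $f$ is convex on that hull and has a minimizer $x_F$ there. Move towards $x_F$. If we reach it within $\operatorname{relint}F$ and it is settled, stop. If we reach it there and it is not settled, then $f$ is constant along some $u\in T_F\setminus K$. Follow whichever of $\pm u$ is blocked.

Each pass that does not stop lowers $\dim F$. The point $x_F$, and the direction $u$ up to sign, can be computed from $F$ and the data alone. Each move is then a projective map with coefficients of polynomial size, so the numbers keep polynomial size through the $O(n)$ moves. The output is one of the points $x_F$. ∎

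## 3. The Method

The method has two parts, and either one resolves (1.1). The first descends through settled faces, and jumps whenever a randomly drawn face offers a lower value. The second makes the objective convex and then removes the added terms one at a time by complementary pivoting.

For $0\le h\le d$ write $\bar h=\min(h,d-h)$, and put

$$\Psi=\max\left\{\binom hs\binom{m+1-d+\bar h}{\bar h}:\ 0\le h\le d,\ 0\le s\le\min(h,p)\right\}. \tag{3.1}$$

By the upper bound theorem [17], the largest number of $s$-dimensional faces of a $d$-polytope with $m>d$ facets is $\sum_h\binom hs\binom{m-1-d+\bar h}{\bar h}$. Thus $\Psi$ is, within a polynomial factor, the largest possible number of faces satisfying (2.5).

**Theorem 3.1.** *There is a randomized polynomial-time procedure that returns a flat or nothing, and that returns the affine hull of each face satisfying (2.5) with probability at least*

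$$\omega=\frac1{2(m+2)(d+1)\Psi}.$$

We postpone the proof and first derive the worst-case bound. Part 1 of the method keeps a settled point $x$. In each *round* it stops if $x$ is a KT point, and otherwise lowers $f$ by Lemma 2.1. It then draws a flat and computes a minimizer of $f$ on it, if there is one. If that minimizer is feasible, it is settled by Lemma 2.1, and the result replaces $x$ when it has a lower value.

**Theorem 3.2.** *For all rational data, Part 1 resolves (1.1) in polynomial space and in expected time $\sqrt\Psi\,L^{O(1)}$. Here*

$$\sqrt\Psi\le\min\left\{2^{(m+1)/2},\ 2^{n/2}(m+1)^{\lfloor n/2\rfloor/2}\right\},$$

*and $\sqrt\Psi\le1.273^{\,m+1}$ when $f$ is concave. At a returned KT point $x\in\operatorname{relint}F$, the matrix $G$ is positive semidefinite on $T_F$. If $P$ has a vertex and $\nabla f(x)\in\operatorname{relint}N_F$, then $x$ is a strict local minimizer.*

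**Proof.** Every round takes polynomial time and either stops or lowers the value, so the method terminates with a correct answer. Let $T$ be the number of rounds, and list the settled faces by increasing value.

Fix $t\ge1$. If there are fewer than $t$ settled faces, then $T\le t$. Otherwise each draw gives the hull of one of the first $t$ faces with probability at least $t\omega$, because distinct faces have distinct hulls. After such a draw, at most $t-1$ settled faces have a value below the current one, and the method stops within $t$ more rounds. In both cases $\Pr(T>2t)\le e^{-\omega t^2}$. Therefore

$$\mathbb E\,T\le2\sum_{t\ge0}e^{-\omega t^2}\le2+2\omega^{-1/2}.$$

Since $h\le d-\bar h$, each product in (3.1) is at most $2^{d-\bar h}\,2^{m+1-d+\bar h}=2^{m+1}$. It is also at most $2^n(m+1)^{\lfloor n/2\rfloor}$. If $p=0$, then $s=0$, and $d\ge2\bar h$ bounds the product by $\binom{m+1-\bar h}{\bar h}$. This is one term of the Fibonacci number $\sum_i\binom{m+1-i}{i}\le\varphi^{m+1}$, where $\varphi=(1+\sqrt5)/2<1.273^2$.

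The returned point is settled, so $G$ is positive semidefinite on $T_F$, and positive definite there when $K=\{0\}$. The last assertion is then the usual second-order sufficient condition. ∎

**Proof of Theorem 3.1.** Work modulo $K$, so that $P\subset\mathbb R^d$ has vertices. Add a constraint numbered $m+1$,

$$\sum_{i\le m}(a_i^Tx-b_i)\le R,$$

where $R$ has polynomial size and makes this inequality strict at every vertex of $P$. The result is a polytope $Q$. Every face $F$ of $P$ contains a vertex. Hence $F\cap Q$ has the same affine hull as $F$, and the new constraint is not tight on all of it.

Relax the $i$th constraint by $\tau^i$, with $\tau>0$ small and of polynomial size. This is the usual lexicographic perturbation. It gives a polytope $Q'$ at each of whose vertices exactly $d$ constraints are tight. We identify a vertex with this basis $B$, which is also a feasible basis of $Q$. For small $\tau$, the vector $e=(1,\tau,\dots,\tau^{d-1})$ is orthogonal to no edge of $Q'$. Let $D(B)$ be the set of $i\in B$ for which the edge that leaves constraint $i$ lowers $e^Tx$.

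The procedure is as follows.

1. Choose a size uniformly from $\{0,\dots,m+1\}$, and a uniform set $J\subset\{1,\dots,m+1\}$ of that size.
2. According to a fair coin, minimize or maximize $e^Tx$ over the points of $Q'$ at which $J$ is tight. Let $B$ be the optimal vertex.
3. Choose $s$ uniformly from $\{0,\dots,d\}$, and delete from $B$ a uniform $s$-element subset of $D(B)$. Call the remaining set $S$.
4. Return $\{x:a_i^Tx=b_i\text{ for }i\in S\}$.

Nothing is returned if a step is impossible or if $m+1\in S$.

Fix a face $F$ of dimension $s\le p$. We first find a set $S$ that describes it. Choose $z\in\operatorname{relint}N_F$ outside every span of fewer than $d-s$ constraint normals. An optimal basis for minimizing $z^Tx$ over $Q'$ writes $z$ as a combination, with positive coefficients, of the normals in a subset $S$ of that basis. The basis is feasible for $Q$, so it is optimal there too. The minimizers over $Q$ form $F\cap Q$, and complementary slackness makes $S$ tight on this set. Hence $m+1\notin S$ and $|S|\le d-s$. The choice of $z$ forces $|S|=d-s$, so step 4 turns $S$ into the affine hull of $F$.

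Since $S$ lies in a basis of $Q'$, it also defines a face of $Q'$. Let $B$ be the vertex of that face at which $e^Tx$ is largest, and put $h=|D(B)|$. Then $B\setminus S$ is an $s$-element subset of $D(B)$.

If $D(B)\subset J\subset B$, minimizing in step 2 gives $B$. If $B\setminus D(B)\subset J\subset B$, maximizing gives $B$. One of these two events prescribes $\bar h$ members of $J$ and $m+1-d$ non-members. The law of $J$ is that of drawing $\rho$ uniformly from $[0,1]$ and including each index independently with probability $\rho$. That event therefore has probability

$$\int_0^1\rho^{\bar h}(1-\rho)^{m+1-d}\,d\rho=\left[(m+2-d+\bar h)\binom{m+1-d+\bar h}{\bar h}\right]^{-1}.$$

The coin is right with probability $1/2$, and step 3 then gives $S$ with probability $[(d+1)\binom hs]^{-1}$. The product of the three probabilities is at least $\omega$. ∎

We turn to Part 2. Symmetric elimination gives rational vectors $w_1,\dots,w_k$ such that $G+\sum_{i\le k}w_iw_i^T$ is positive semidefinite. Put $\ell=k+1$. Let $w_\ell=(1,\gamma,\dots,\gamma^{n-1})$, with $\gamma>0$ so small that $w_\ell$ is orthogonal to no one-dimensional flat. For a large $\Gamma$ and small $\delta,\varepsilon\in(0,1)$, define

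$$c_i=\varepsilon^{n+i}\ \ (i\le k),\qquad c_\ell=\Gamma+\varepsilon^{n+\ell},\qquad y_i(x)=w_i^Tx+c_i,$$

$$f_j(x)=f(x)+\tfrac\delta2\|x\|^2+\sum_{i=1}^n\varepsilon^ix_i+\tfrac12\sum_{i=j+1}^{\ell}y_i(x)^2\qquad(0\le j\le\ell). \tag{3.2}$$

Let $H_j$ be the Hessian of $f_j$. The function $f_0$ is strongly convex, and $f_\ell$ is a small perturbation of $f$. For $1\le j\le\ell$, *stage* $j$ consists of the solutions of

$$z=\nabla f_j(x)+\theta w_j,\qquad\theta+\eta=y_j(x),\qquad\theta\eta\ge0,\qquad x\in F,\quad z\in N_F, \tag{3.3}$$

where $F$ ranges over the faces. If $\eta=0$, then $x$ is a KT point of $f_{j-1}$. If $\theta=0$, it is a KT point of $f_j$. Between these cases $(\theta,\eta)$ is the single non-complementary pair.

Let $V$ be the convex hull of the zero-dimensional flats. In (3.3) we have $|\theta|\le|y_j(x)|$. So for $j\le k$ and $x\in V$, the vector $z-\Gamma w_\ell$ is bounded independently of $\Gamma,\delta,\varepsilon$. Fix $\Gamma$ so large that

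$$j\le k\text{ and }x\in V\quad\Longrightarrow\quad z\text{ is orthogonal to no one-dimensional flat.} \tag{3.4}$$

By Cramer's rule, $\gamma$ and $\Gamma$ can be given polynomial size.

Next take $\delta$ sufficiently small, and then $\varepsilon$ sufficiently small. The ranks and the solvability of the finitely many linear systems used below are decided by the signs of their minors. These minors are polynomials in $\delta,\varepsilon$ whose degrees and coefficient lengths are polynomial in $L$. Their signs are therefore constant for small $\delta$ and still smaller $\varepsilon$. The limiting signs are attained at $\delta=2^{-\kappa}$, $\varepsilon=2^{-\kappa^2}$ for a suitable $\kappa=L^{O(1)}$. None of our choices depends on the directions of the inequalities.

For a face $F$ and a sign $\sigma$, consider the $(n+2)$-dimensional polyhedron

$$\Pi=F\times N_F\times\sigma\mathbb R_+^2.$$

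The solutions $(x,z,\theta,\eta)$ of stage $j$ that lie in $\Pi$, if there are any, form the *segment* $(j,F,\sigma)$. A *pivot* passes between two segments of one stage, where the face of one is a facet of the face of the other. When the tight normals are independent, this exchanges one slack variable with its multiplier. A *switch* passes between consecutive stages and keeps $F$.

**Theorem 3.3.** *For all rational data, pivots and switches lead from the minimizer of $f_0$ on $P$ along a finite path that repeats no segment. If the path ends in a half-line, then $f$ is unbounded below. Otherwise it ends at a KT point of $f_\ell$, on a segment with some face $F$. In that case either the linear system (2.1) for this $F$ has a solution, or $f$ is unbounded below.*

**Proof.** The equations in (3.3) read $\Lambda_j(x,z,\theta,\eta)=r_j$, where

$$\Lambda_j(x,z,\theta,\eta)=(z-H_jx-\theta w_j,\ \theta+\eta-w_j^Tx),\qquad r_j=(\nabla f_j(0),\,c_j)\in\mathbb R^{n+1}.$$

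The vector $r_j$ is the image of $(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n+\ell})$ under a surjective affine map. For small $\varepsilon$ it therefore avoids any given finite set of hyperplanes. In particular,

$$\text{if a face of }\Pi\text{ contains a solution, then }\Lambda_j\text{ maps its affine hull onto }\mathbb R^{n+1}. \tag{3.5}$$

So a segment lies on a line and meets no face of $\Pi$ of dimension at most $n$. If it meets a facet, then $\Lambda_j$ is bijective on the hull of that facet, and the line crosses the facet at a single relative interior point. Thus each segment is a closed interval of positive length, and its endpoints are exactly its points on facets.

There are two kinds of facet. The first is $F'\times N_F\times\sigma\mathbb R_+^2$, with $F'$ a facet of $F$. It is shared by the polyhedra of $F$ and $F'$, and a pivot joins the two segments that end there.

The second kind is given by $\theta=0$ or $\eta=0$. For $j<\ell$, the endpoint $(x,z,0,y_j(x))$ of stage $j$ corresponds to the endpoint $(x,z,y_{j+1}(x),0)$ of stage $j+1$, and conversely. Both $y_j(x)$ and $y_{j+1}(x)$ are nonzero by (3.5), so the signs $\sigma$ are determined. A switch joins these two endpoints.

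This pairs all endpoints except the following:

- the one with $\eta=0$ in stage 1, which is the unique minimizer of $f_0$;
- those with $\theta=0$ in stage $\ell$, one for each KT point of $f_\ell$.

There are finitely many segments. Hence the path from the minimizer of $f_0$ repeats none, and it ends in a half-line or at a KT point of $f_\ell$.

Let $(u,\dot z,\dot\theta,\dot\eta)\ne0$ be the direction of a half-line in any segment. Then $u$ is a recession direction of $F$, and

$$u^T\dot z=0,\qquad\dot z=H_ju+\dot\theta w_j,\qquad\dot\theta+\dot\eta=w_j^Tu,\qquad\dot\theta\dot\eta\ge0.$$

If $u$ were zero, the whole direction would vanish. So $u\ne0$, and

$$0=u^TH_ju+\dot\theta(\dot\theta+\dot\eta)\ge u^TGu+\delta\|u\|^2.$$

Thus $u^TGu<0$, and $f$ is unbounded below along $u$.

Suppose instead that the path ends at a KT point of $f_\ell$, with face $F$. This face is the same for all sufficiently small choices of $\delta$ and then $\varepsilon$. For small $\delta$, the form $G+\delta I$ is nonsingular on $T_F$. So $f+\frac\delta2\|x\|^2$ has a unique stationary point $x(\delta)$ on the hull of $F$, and $x(\delta)$ is a rational function of $\delta$. The end of the path tends to $x(\delta)$ as $\varepsilon\to0$. Since $F$ and $N_F$ are closed,

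$$x(\delta)\in F,\qquad(G+\delta I)x(\delta)+g\in N_F.$$

If $x(\delta)$ has a finite limit as $\delta\to0$, that limit solves (2.1). Otherwise $\|x(\delta)\|\ge c/\delta$ for some $c>0$ and all small $\delta$. By stationarity, the function $v(\delta)=f(x(\delta))+\frac\delta2\|x(\delta)\|^2$ has derivative $\frac12\|x(\delta)\|^2\ge c^2/(2\delta^2)$. Hence $f(x(\delta))\le v(\delta)\to-\infty$. ∎

We now hold $G$, $g$ and the hyperplanes fixed, and run Part 2 on each of the $\nu$ cells. Let $\beta$ be the fraction of cells that are bounded.

**Theorem 3.4.** *For all rational $G,g,A,b$ the following hold.*

1. *Averaged over all cells, Part 2 makes at most $2n(1+k(1-\beta))$ pivots and at most $k$ switches.*
2. *If $\beta>0$, the average number of pivots over the bounded cells is at most $2n/\beta$.*
3. *If $\beta>0$, the output is a global minimizer on all but a fraction $(1-\beta)/(2\beta)$ of the bounded cells.*

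*If the hyperplanes are in general position and $m\ge4n$, the bounds in 2 and 3 are at most $4n$ and $2n/m$.*

**Proof.** Fix a stage $j$ and flats $Y\succ X$. Consider the pivots of this stage, in all cells, between a face $F$ with hull $Y$ and its facet $F'$ with hull $X$. Each takes place at a solution of $\Lambda_j=r_j$ in $X\times Y^\perp\times\mathbb R^2$, where $Y^\perp$ is the space of normals to $Y$. By (3.5) this solution is unique. So all these pivots have the same $(x,z,\theta,\eta)$.

As $x\in\operatorname{relint}F'$, every constraint hyperplane through $x$ contains $X$. Near $x$, the flat $Y$ is therefore divided only by $X$, which leaves two possibilities for $F$. For each of them $z\in\operatorname{relint}N_F$, and (2.3) allows at most $\mu(Y)$ cells. The path in a given cell makes this pivot at most once. By (2.4), the number of pivots of stage $j$ whose smaller face has hull $X$ is at most

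$$2\sum_{Y\succ X}\mu(Y)\le2n\,\mu(X). \tag{3.6}$$

By (2.2), stage $\ell$ has at most $2n\nu$ pivots in all.

Let $j\le k$. At a pivot $z$ is orthogonal to $Y$, so (3.4) shows that $X$ is not a point. Each bounded cell has a vertex whose cone $N_F$ contains $w_\ell$ in its interior, namely the minimizer of $w_\ell^Tx$. By (2.3), the zero-dimensional flats thus contribute at least $\beta\nu$ to (2.2). Summing (3.6) over the other flats gives at most $2n(1-\beta)\nu$ pivots in stage $j$. This proves the pivot bound in 1.

A bounded cell lies in $V$, and each of its faces of positive dimension contains an edge. By (3.4), it has no pivots in the stages $j\le k$. All bounded cells together therefore have at most $2n\nu$ pivots, which proves 2.

Next we count the KT points of $f_j$, for $1\le j\le\ell$. Each is an endpoint of stage $j$ with $\theta=0$, so $x\in\operatorname{relint}F$ and $z\in\operatorname{relint}N_F$. By (3.5), the hull $X$ of $F$ determines $x$ and $z$, and then $x$ determines $F$. From (2.3) and (2.2),

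$$\sum_{\text{cells }C}\#\{\text{KT points of }f_j\text{ on }C\}\le\nu. \tag{3.7}$$

Every switch takes place at a KT point of one of $f_1,\dots,f_k$, and a path uses each such switch at most once. This completes 1.

In a bounded cell no segment contains a half-line, since a half-line gives a nonzero recession direction $u$. The number of unpaired endpoints is then even, so $f_\ell$ has an odd number of KT points. If $E$ bounded cells have more than one, (3.7) gives $\beta\nu+2E\le\nu$.

In each of the other bounded cells, the path ends at the global minimizer of $f_\ell$. Let $\varepsilon\to0$ and then $\delta\to0$. The cell is compact and $f_\ell\to f$ uniformly on it, so the limit is a global minimizer of $f$ that solves (2.1). Any two solutions of (2.1) for the same $F$ have equal value, because the gradients at both are orthogonal to their difference. This proves 3.

In general position there are $\nu=\sum_{i\le n}\binom mi$ cells, of which $\binom{m-1}n$ are bounded [23]. Hence

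$$(1-\beta)\nu=2\sum_{i<n}\binom{m-1}i=\frac2m\sum_{i\le n}i\binom mi\le\frac{2n}m\,\nu.$$

For $m\ge4n$ we get $\beta\ge1/2$, and the last assertion follows. ∎

Assertions 1–3 need no general position. For example, take the hyperplanes $x_i=x_j$ and any rational quadratic $f$. Over the $n!$ cones $x_{\pi(1)}\le\dots\le x_{\pi(n)}$, Part 2 makes at most $2n(k+1)$ pivots on average.

## 4. The Algorithm

**Part 1.** A round consists of a KT test, a descent step and a draw. These require linear algebra and linear programming only, and only the current point is carried from one round to the next.

**Part 2.** The starting point is the solution of one convex quadratic program, found in polynomial time [16]. On a segment, a linear system gives the direction of motion, and linear programming gives the far endpoint and the next face. With independent tight normals this reduces to a ratio test. Theorem 3.4 therefore gives polynomial average time over the cells, including the start.

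The complete outline follows. Whenever Lemma 2.1 detects unboundedness, the algorithm reports it and stops.

(a) If $P$ is empty, stop. Otherwise restrict the problem to the affine hull of $P$.

(b) Find a settled point $x$. Minimize $f_0$ on $P$ to start the path.

(c) If $x$ is a KT point, return it. Otherwise replace it by a lower settled point.

(d) Draw a flat by Theorem 3.1. If it yields a lower settled point, replace $x$ by that point.

(e) Traverse one segment of the path. If it is a half-line, report unboundedness and stop.

(f) If the segment ends with $\theta=0$ in stage $\ell$, solve (2.1) for its face. Return a solution, or report unboundedness if there is none, and stop.

(g) Make the pivot or switch at the endpoint and go to (c).

Since the parts alternate, this algorithm has both the worst-case time bound of Theorem 3.2 and polynomial average time. The second-order guarantee of Theorem 3.2 and the global guarantee of Theorem 3.4 belong to the separate parts. To obtain either one, run that part to its end.

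The worst-case bound remains exponential, and a deterministic polynomial bound would solve every problem in CLS in polynomial time [8]. Part 2 need not decrease $f$ along its path, and it does not certify that its output is a global minimizer.
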